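\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ast}{\mathcal{A}^{\mathit{st}}}
\newcommand{\TP}{\mathcal{T}_P}
\newcommand{\TPst}{\mathcal{T}_P^{\mathit{st}}}
\newcommand{\SP}{\mathcal{S}_P}
\newcommand{\AW}{\mathcal{AW}_P}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\body}{\mathcal{B}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\naf}{\mathord{\sim}}
\newcommand{\naff}{\mathord{\dot{\sim}}}
\newcommand{\ev}[3]{\widehat{(#1,#2)}(#3)}

\title{A Short Proof that Approximation Fixpoint Theory Captures the Well-Founded Semantics of Normal Fuzzy Logic Programs}
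\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The well-founded semantics of a normal fuzzy logic program can be defined through the closed world operator of Loyer and Straccia, or through the stable operator of approximation fixpoint theory.
Kettmann, Heyninck and Strass showed that the two definitions agree, by analysing a transfinite iteration.
We give a simpler proof of their theorem in its full generality: truth values form any complete lattice, connectives are monotone, and negation is antimonotone and applied to atoms.

The proof observes that the fixpoints of Loyer and Straccia's well-founded operator include all fixpoints of the stable operator and are included among its pre-fixpoints.
It uses no ordinals, and the only result it imports is Tarski's fixpoint theorem.
\end{abstract}

\section{Introduction}

The well-founded semantics assigns a canonical partial model to every logic program with negation.
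It has two classical descriptions.
One combines immediate consequences with the falsification of unfounded atoms \citep{VRS91}, and the other repeatedly computes least models while keeping the negated atoms fixed \citep{VG93}.

Both descriptions extend to \emph{fuzzy logic programs} (FLPs), whose truth values come from a complete lattice \citep{Voj01,MOV01}.
The first leads to the approximate well-founded operator $\AW$ of \citet{LS09}.
The second leads, through \emph{approximation fixpoint theory} (AFT) \citep{DMT00}, to a stable operator $\TPst$.
The main theorem of \citet[Theorem~4]{KHS25} says that these two operators have the same least fixpoint.

Their proof follows the transfinite iteration of $\AW$.
It uses one induction to evaluate the closed world operator, and two more to compare the iterates with $\TPst$.
It also relies on the monotonicity of $\AW$ \citep[Theorem~7]{LS09} and on a convergence result for monotone inductions \citep[Proposition~1]{DV07}.

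In this paper, we dispense with all of these ingredients by examining $\AW$ only at its fixpoints.
The argument has two steps:
\begin{enumerate}
  \item Unfolding the definition of $\AW$ gives a description of its fixpoints by two equations (Lemma~\ref{lem:fixpoints}).
  \item Every fixpoint of $\TPst$ solves these equations, and every solution is a pre-fixpoint of $\TPst$.
        By Tarski's theorem, the least solution is therefore the least fixpoint of $\TPst$ (Theorem~\ref{thm:main}).
\end{enumerate}

Our contribution is this proof, since the theorem is known and has several predecessors.
The two-valued case is due to \citet{VG93}.
The closest predecessor is by \citet{LS06}, who characterize the well-founded semantics through the closed world operator for programs over infinitary distributive bilattices, in a development based on transfinite iteration.
\citet{DV07} treat unfoundedness within AFT, again through transfinite sequences.
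More recently, \citet{KSHS26} recover Loyer and Straccia's semantics within a semantics for programs with two negations, by reduction to the theorem considered here.
As for our tools, comparing least fixpoints by means of pre-fixpoints is standard, and the last step of Lemma~\ref{lem:fixpoints} is a form of the known fact that the only \emph{grounded} fixpoint of a monotone operator is its least fixpoint \citep{BVD15}.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:approximator} recalls the one-step operators of a program.
Section~\ref{sec:wf} contains the proof, followed by a small correction to an auxiliary lemma of \citet{KHS25}.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Background}\label{sec:background}

We adopt the setting of \citet{KHS25}, and most of their notation.

\subsection{Approximation Fixpoint Theory}

Let $(D,\leq)$ be a complete lattice with meet $\wedge$ and join $\vee$.
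We call $x\in D$ a \emph{pre-fixpoint} of $O\colon D\to D$ if $O(x)\leq x$.
By the theorem of \citet{Tar55}, every monotone $O$ has a least fixpoint $\lfp(O)$, and
\begin{equation}\label{eq:tarski}
  O(x)\leq x \quad\text{implies}\quad \lfp(O)\leq x .
\end{equation}

AFT works with pairs $(x,y)\in D^2$, read as a lower and an upper bound; we do not require $x\leq y$.
Subscripts $1$ and $2$ select the components of a pair.
The \emph{truth ordering} $\leq_t$ compares pairs componentwise.
In the \emph{precision ordering}, $(x,y)\leq_p(x',y')$ means that $x\leq x'$ and $y'\leq y$.
Under $\leq_p$, the pairs form a complete lattice with meet and join
\[
  (x,y)\otimes(x',y')=(x\wedge x',\,y\vee y'),\qquad
  (x,y)\oplus(x',y')=(x\vee x',\,y\wedge y').
\]
If $\A\colon D^2\to D^2$ is $\leq_p$-monotone, then $\A(\cdot,y)_1$ and $\A(x,\cdot)_2$ are monotone operators on $D$.
Following \citet{DMT00}, the \emph{stable operator} of $\A$ is
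\[
  \Ast(x,y):=\bigl(\lfp(\A(\cdot,y)_1),\ \lfp(\A(x,\cdot)_2)\bigr).
\]
It is again $\leq_p$-monotone, for the following standard reason.
Making $(x,y)$ more precise raises $\A(\cdot,y)_1$ and lowers $\A(x,\cdot)_2$ pointwise.
Least fixpoints move in the same direction: if $O\leq O'$ pointwise, then $\lfp(O')$ is a pre-fixpoint of $O$, and \eqref{eq:tarski} applies.
The $\leq_p$-least fixpoint $\lfp(\Ast)$ is the \emph{well-founded fixpoint} of $\A$.

\subsection{Fuzzy Logic Programming}

Fix a set $\Pi$ of atoms and a complete lattice $V$ of truth values, with bounds $0$ and $1$.
\emph{Normal fuzzy formulas} are generated by
\[
  \varphi ::= c \mid p \mid \naf p \mid f(\varphi,\dots,\varphi),
\]
where $c\in V$, $p\in\Pi$, and $f$ is a connective (a conjunctor, disjunctor or aggregator).
An $n$-ary connective $f$ denotes a function $\dot f\colon V^n\to V$ that is monotone in every argument.
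Negation denotes an antimonotone function $\naff\colon V\to V$.

A \emph{normal FLP} $P$ consists of finitely many rules $p\overset{\vartheta}{\gets}_i\body$, with head $p\in\Pi$, weight $\vartheta\in V$, and a normal fuzzy formula $\body$ as body.
The index $i$ selects the conjunctor $\wedge_i$ that combines the weight with the body.
Conjunctors have $1$ as a unit, so we write rules of weight $1$ simply as $p\gets\body$.

The \emph{interpretations} $I\colon\Pi\to V$, ordered pointwise, form a complete lattice $\Int$ with bounds $\zero$ and $\one$.
\citet{LS09} work with \emph{approximate interpretations} $X\colon\Pi\to V\times V$.
We identify such an $X$ with the pair $(L,U)\in\Int^2$ for which $X(p)=(L(p),U(p))$ for all $p$.
This identification is the isomorphism that \citet{KHS25} call $\zeta$.

\section{The Approximator of an FLP}\label{sec:approximator}

Each of the two semantics starts from a one-step operator on $\Int^2$.
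We recall both operators and, to be self-contained, repeat the routine check that they agree \citep[Proposition~1 and Lemma~2]{KHS25}.

\begin{definition}[\citealp{KHS25}]
For $(L,U)\in\Int^2$, set
\begin{gather*}
  \ev{L}{U}{c}:=c,\qquad \ev{L}{U}{p}:=L(p),\qquad \ev{L}{U}{\naf p}:=\naff U(p),\\
  \ev{L}{U}{f(\varphi_1,\dots,\varphi_n)}:=\dot f\bigl(\ev{L}{U}{\varphi_1},\dots,\ev{L}{U}{\varphi_n}\bigr).
\end{gather*}
The \emph{approximator} $\TP\colon\Int^2\to\Int^2$ of $P$ is given by
\[
  \TP(L,U)_1(p):=\bigvee\Bigl\{\ev{L}{U}{\vartheta\wedge_i\body}\Bigm| p\overset{\vartheta}{\gets}_i\body\in P\Bigr\},
  \qquad \TP(L,U)_2:=\TP(U,L)_1 .
\]
\end{definition}

\citet{LS09} instead evaluate a formula under $X=(L,U)$ to a pair of truth values.
They put $\hat X(c):=(c,c)$, $\hat X(p):=(L(p),U(p))$ and $\hat X(\naf p):=(\naff U(p),\naff L(p))$, and let connectives act componentwise.
Their operator is
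\[
  \SP(X)(p):=\hat X(\body_p),
\]
where $p\gets\body_p$ is the single rule obtained by merging the rules for $p$.
That is, $\body_p$ is the disjunction of the formulas $\vartheta\wedge_i\body$ over all rules $p\overset{\vartheta}{\gets}_i\body$ of $P$.
This disjunction denotes the join of $V$, and is $0$ if there is no such rule.

\begin{lemma}\label{lem:onestep}
For every normal FLP $P$, the operator $\TP$ is $\leq_p$-monotone and equal to $\SP$.
\end{lemma}
\begin{proof}
For every formula $\varphi$, the value $\ev{L}{U}{\varphi}$ is monotone in $L$ and antimonotone in $U$, and for $X=(L,U)$ we have
\[
  \hat X(\varphi)=\bigl(\ev{L}{U}{\varphi},\,\ev{U}{L}{\varphi}\bigr).
\]
Indeed, both statements hold for $c$, $p$ and $\naf p$, and connectives preserve them because they are monotone and act componentwise.
Now take $\varphi=\body_p$, and note that $\TP(L,U)_1(p)=\ev{L}{U}{\body_p}$ and $\TP(L,U)_2(p)=\ev{U}{L}{\body_p}$.
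\end{proof}

\section{Well-Founded Semantics}\label{sec:wf}

We state the semantics of \citet{LS09} in the form used by \citet{KHS25}.

\begin{definition}\label{def:aw}
For $X\in\Int^2$, let $s_P(X)$ be the $\leq_t$-least fixpoint of
\[
  F_{P,X}(Y):=(\zero,\zero)\otimes\SP(X\oplus Y).
\]
We call $s_P$ the \emph{closed world operator}, and put
\[
  \AW(X):=\SP(X)\oplus s_P(X).
\]
The \emph{approximate well-founded model} of $P$ is the $\leq_p$-least fixpoint of $\AW$.
\end{definition}

We need not assume that these two least fixpoints exist, as the proofs below exhibit them.
Our first step is to describe all fixpoints of $\AW$.

\begin{lemma}\label{lem:fixpoints}
For every normal FLP $P$, a pair $(L,U)\in\Int^2$ is a fixpoint of $\AW$ if and only if
\begin{equation}\label{eq:char}
  L=\TP(L,U)_1 \qquad\text{and}\qquad U=\lfp(\TP(L,\cdot)_2).
\end{equation}
\end{lemma}
\begin{proof}
Let $X=(L,U)$ be any pair, and consider the monotone operators on $\Int$ given by
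\[
  G(Z):=\TP(L,Z)_2 \qquad\text{and}\qquad H(Z):=G(U\wedge Z).
\]
Since $\SP=\TP$, we have $F_{P,X}(K,Z)=(\zero,\TP(L\vee K,U\wedge Z)_2)$.
So the fixpoints of $F_{P,X}$ are the pairs $(\zero,Z)$ with $H(Z)=Z$, and $s_P(X)=(\zero,\lfp(H))$.
Every value of $H$, including $\lfp(H)$, is at most $G(U)$.
Hence
\begin{equation}\label{eq:aw}
  \AW(X)=\bigl(\TP(X)_1,\,G(U)\bigr)\oplus\bigl(\zero,\,\lfp(H)\bigr)=\bigl(\TP(X)_1,\,\lfp(H)\bigr).
\end{equation}

It remains to see that $U=\lfp(H)$ if and only if $U=\lfp(G)$.
A monotone operator has least fixpoint $U$ exactly when the set of its fixpoints $Z\leq U$ is $\{U\}$.
This set is the same for $G$ and $H$, because $G(Z)=H(Z)$ whenever $Z\leq U$.
\end{proof}

A fixpoint of $\TPst$ is subject to just one further requirement: $L$ must be the \emph{least} fixpoint of $\TP(\cdot,U)_1$, where \eqref{eq:char} allows any fixpoint.
Dropping this requirement can only add pre-fixpoints of $\TPst$, and that gives the theorem.

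\begin{theorem}[{\citealp[Theorem~4]{KHS25}}]\label{thm:main}
For every normal FLP $P$, the approximate well-founded model of $P$ exists and equals $\lfp(\TPst)$.
\end{theorem}
\begin{proof}
By the definition of $\TPst$, each of its fixpoints satisfies \eqref{eq:char}.
By Lemma~\ref{lem:fixpoints}, $\lfp(\TPst)$ is thus a fixpoint of $\AW$.

Let $(L,U)$ be any fixpoint of $\AW$.
By \eqref{eq:char}, $L$ is a fixpoint of $\TP(\cdot,U)_1$ and $U=\lfp(\TP(L,\cdot)_2)$, so
\[
  \TPst(L,U)=\bigl(\lfp(\TP(\cdot,U)_1),\,U\bigr)\leq_p(L,U).
\]
Applying \eqref{eq:tarski} to $\TPst$ on $(\Int^2,\leq_p)$ yields $\lfp(\TPst)\leq_p(L,U)$.
\end{proof}

It matters that Lemma~\ref{lem:fixpoints} only asks whether $\lfp(G)$ and $\lfp(H)$ equal $U$.
Lemma~3 of \citet{KHS25} asserts that $s_P(L,U)=(\zero,\lfp(G))$ for all pairs, which amounts to $\lfp(G)=\lfp(H)$.
This can fail.

\begin{example}
Let $P=\{p\gets q,\ q\gets 1\}$ over $V=[0,1]$, and let $L=U=\zero$.
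Then $G(Z)=\{p\mapsto Z(q),\,q\mapsto 1\}$, so $\lfp(G)=\one$.
But $H$ is constant with value $G(\zero)$, so $\lfp(H)=\{p\mapsto 0,\,q\mapsto 1\}$.
\end{example}

The asserted identity does hold when $X\leq_p\AW(X)$, which covers the iterates to which it is applied in that paper.
In this case \eqref{eq:aw} gives $\lfp(H)\leq U$, so $\lfp(H)$ is a fixpoint of $G$.
Both least fixpoints then lie below $U$, where $G$ and $H$ agree, and so they are equal.

\section{Discussion and Conclusion}\label{sec:conclusion}

We have obtained the agreement of the two well-founded semantics from the inclusions
\[
  \{X\mid \TPst(X)=X\}\ \subseteq\ \{X\mid \AW(X)=X\}\ \subseteq\ \{X\mid \TPst(X)\leq_p X\},
\]
whose outer sets have the same least element by Tarski's theorem.
The first inclusion can be strict \citep[Example~3]{KHS25}.
Lemma~\ref{lem:fixpoints} identifies the additional fixpoints as the solutions of \eqref{eq:char} in which $L$ is not the least fixpoint of $\TP(\cdot,U)_1$.

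The fixpoint form of $s_P$ in Definition~\ref{def:aw} conceals no work.
One may instead define $s_P(X)$ as the most precise $Y$ that is \emph{safe}, meaning that $Y\leq_p(\zero,\zero)$ and $Y\leq_p\SP(X\oplus Y)$ \citep{LS06}.
These conditions say that $Y=(\zero,Z)$ with $H(Z)\leq Z$, so \eqref{eq:tarski} again gives $s_P(X)=(\zero,\lfp(H))$.

Finally, the proofs of Lemma~\ref{lem:fixpoints} and Theorem~\ref{thm:main} use nothing about the operator $\SP=\TP$ except its $\leq_p$-monotonicity.
They therefore hold for any $\leq_p$-monotone operator on the square of a complete lattice, with $s_P$ and $\AW$ built from it as in Definition~\ref{def:aw}.
In particular, we did not need the assumption of \citet{KHS25} that negation is an involution.

\end{document}
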